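# One-Body Structure of the $N$-Particle Fokker-Planck Equation with Analytic Mean-Field Interaction on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fokker-Planck equation of $N$ exchangeable particles on the $d$-dimensional torus, with constant diffusion and analytic pairwise mean-field interaction. The interaction may be arbitrarily strong and need not be a gradient, so propagation of chaos may fail at long times. We prove that for every exchangeable initial law, at all times $t\ge1$ and in the steady state, the log-density is determined to uniform accuracy $\varepsilon$ by $O(\log^d(N/\varepsilon))$ sums of one-particle functions. The density is within a constant factor of a mean-field Gibbs density, and at each configuration its score is exactly given by one smooth vector field on the torus. A $d$-dimensional score-matching fit to a single sampled configuration recovers this score with mean-square error $O(N^{-1+\alpha})$ per particle, for any $\alpha>0$. Finally, for fixed dimension and coefficients, we sample the steady state within total variation $\varepsilon$ at cost $\exp(\mathrm{polylog}(N/\varepsilon))$, even when the dynamics needs exponential time to mix.

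## 1. Introduction

The Fokker-Planck equation governs the density of a diffusing system, and through it the entropy and the probability current. We consider $N$ particles on $\Omega=\mathbb R^d/\mathbb Z^d$, driven by independent Brownian motions:
$$
dX_i=B_i(X)\,dt+\sqrt{2D}\,dW_i,\qquad B_i(x)=f(x_i)-\frac1N\sum_{j=1}^N K(x_i,x_j). \tag{1}
$$
Their joint density solves an equation in dimension $Nd$,
$$
\partial_tP_t=\sum_{i=1}^N\nabla_i\cdot\big(D\nabla_iP_t-B_iP_t\big). \tag{NFPE}
$$
For large $N$, independent particles stay almost independent over bounded times. Their common density then solves
$$
\partial_t\rho_t=\nabla\cdot\big(D\nabla\rho_t-b(\cdot,\rho_t)\rho_t\big),\qquad b(z,\mu)=f(z)-\int_\Omega K(z,y)\,d\mu(y). \tag{MFPE}
$$

Grid methods for (NFPE) have exponential cost in $N$. Score-based transport modeling (Boffi and Vanden-Eijnden, 2023) instead learns the score $\nabla\log P_t$. Its mean-field version, MSBTM (Lu, Wu and Xiang, 2024), learns a single vector field on $\Omega$ and uses the particles as training samples.

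The argument for this reduction is propagation of chaos, which can fail at long times when (MFPE) has several attractors or breaks a symmetry. These are also the cases where a solver is most needed. The steady state of a non-gradient system generally has no formula, and simulating (1) may take exponentially long to reach it.

In this paper we show that the reduction to one-particle functions does not depend on propagation of chaos. We assume that $D$ is constant, that $f$ and $K$ are analytic, and that the initial law is exchangeable. We assume no smallness, convexity, reversibility or stability.

1. For $t\ge1$, including $t=\infty$, the function $\log P_t$ is Lipschitz in geometrically weighted local moments of the configuration, uniformly in $N$ and $t$. This gives a representation by polylogarithmically many features, a Gibbs form, and an exact one-body form of the score (Theorem 1).
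2. At the same times, the MSBTM loss, minimized over a Sobolev ball on one sample of $P_t$, recovers the $N$-particle score and log-density at that sample. The total errors are $O(N^\alpha)$ for any $\alpha>0$ (Theorem 2).
3. A Markov chain with quasi-polynomially many states yields the steady state with small multiplicative error. A related scheme computes $P_t$ pointwise at finite times from regular data (Theorem 3).

### Related Works

**Mean-field limits.** Grass, Guillin and Poquet (2025) prove sharp propagation of chaos in Fisher information, on bounded time intervals and from chaotic data. Time-uniform estimates, such as those of Lacker and Le Flem (2023), need hypotheses that exclude phase coexistence. For the metastable regime see Monmarché (2025) and Banerjee (2026). Large deviations (Dawson and Gärtner, 1987) describe probabilities up to factors $e^{o(N)}$, whereas our estimates are pointwise and accurate to $e^{\varepsilon}$. In mean-field control, Daudin, Delarue and Jackson (2024) use weak-norm regularity of the *limiting* value function. We obtain such regularity at finite $N$.

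**Symmetric functions and sampling.** Deep Sets (Zaheer et al., 2017) represent a symmetric function through sums of one-particle features. Exact continuous representation needs at least $N$ features in general (Wagstaff et al., 2019). For sums of independent indicators, Daskalakis and Papadimitriou (2015) showed that matching a few moments controls the law, and used this to build small covers. Our use of moments is related, but concerns interacting particles and relative errors. Kook et al. (2024) sample mean-field equilibria of gradient dynamics under functional inequalities. We know of no earlier quasi-polynomial sampler for general non-gradient systems (1).

**Permutation mixtures.** Without interaction, the comparison of a symmetrized product law with an i.i.d. law was studied by Greenshtein and Ritov (2009) and by Han and Niles-Weed (2024). We use a bound from the latter paper in Theorem 2. Other borrowed techniques are credited where they appear.

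## 2. Methodology

### 2.1. Preliminaries and assumptions

(A.1) $D>0$ is constant. The real fields $f$ and $K$ do not depend on time. For some $r>0$ they extend to bounded holomorphic functions on the strip $|\mathrm{Im}\,z|_\infty<3r$ in each argument.

(A.2) $N\ge2$, and $P_0$ is a symmetric probability measure on $\Omega^N$.

We write $P_\infty$ for the unique stationary density and $\mu_x=N^{-1}\sum_i\delta_{x_i}$ for the empirical measure. For a signed measure $\sigma$, let $\|\sigma\|_{-k}=\sup\{\int\varphi\,d\sigma:\|\varphi\|_{C^k}\le1\}$. Constants may depend on $d,D,f,K,r$ and on the fixed parameters of a statement. They never depend on $N$, $t$, $P_0$ or $\varepsilon\in(0,\frac12)$.

Let $\mathcal Q$ be a grid of half-open cubes $Q$ of side $h$ and center $c_Q$, where $1/h$ is an integer. For $\beta\in\mathbb N_0^d$ define the *local moments*
$$
m_{Q,\beta}(x)=\sum_{i:\,x_i\in Q}\Big(\frac{x_i-c_Q}{h}\Big)^\beta,
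$$
and the pseudometric
$$
d_{\mathcal Q}(x,x')=\sum_{Q\in\mathcal Q}\sum_\beta2^{-|\beta|}\,\big|m_{Q,\beta}(x)-m_{Q,\beta}(x')\big|.
$$
Since $|m_{Q,\beta}|\le N2^{-|\beta|}$, the terms with $|\beta|\ge\ell$ contribute at most $CN2^{-\ell}$ to $d_{\mathcal Q}$.

For $A\ge1$, let $\mathcal G(A)$ be the class of positive symmetric functions $u$ on $\Omega^N$ that satisfy $\nabla^2\log u\ge-AI$, extend holomorphically to $|\mathrm{Im}\,\zeta|_\infty<2r$, and obey there
$$
|u(x+\zeta)|\le A^{n(\zeta)}u(x)\quad\text{for all }x\in\Omega^N,\qquad n(\zeta)=\#\{i:\zeta_i\ne0\}. \tag{2}
$$
For example, if $\rho_0$ is positive, and bounded and holomorphic on the strip, then $\rho_0^{\otimes N}\in\mathcal G(A)$ with $A$ independent of $N$.

### 2.2. Structure of the $N$-particle density

**Theorem 1.** *Assume (A.1) and (A.2). There is a grid $\mathcal Q$, independent of $N$, $t$ and $P_0$, such that the following hold for all $t\in[1,\infty]$ and $x,x'\in\Omega^N$.*

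*(a) Few features.*
$$
|\log P_t(x)-\log P_t(x')|\le C\,d_{\mathcal Q}(x,x'). \tag{3}
$$
*Consequently, there is a Lipschitz function $\Psi$ of the local moments of degree less than $C\log(N/\varepsilon)$ with $\sup|\log P_t-\Psi|\le\varepsilon$. There are at most $C\log^d(N/\varepsilon)$ such moments.*

*(b) One-body score. There is a vector field $s_{t,x}:\Omega\to\mathbb R^d$, with $\|s_{t,x}\|_{C^k}\le C_k$ for every $k$, such that*
$$
\nabla_i\log P_t(x)=s_{t,x}(x_i)\qquad\text{for all }i=1,\dots,N.
$$

*(c) Gibbs form. For every $k$,*
$$
|\log P_t(x)-\log P_t(x')|\le C_k\big(1+N\|\mu_x-\mu_{x'}\|_{-k}\big). \tag{4}
$$
*Hence there is a functional $U_{N,t}$ on probability measures, $C_k$-Lipschitz for $\|\cdot\|_{-k}$, such that*
$$
e^{-C_k}\le P_t(x)\,e^{NU_{N,t}(\mu_x)}\le e^{C_k}.
$$

A gradient bound alone gives only the Wasserstein case $k=1$ of (4). The improvement comes from two lemmas. Lemma 1 shows that every nonnegative symmetric solution enters a fixed class $\mathcal G(A_0)$: moving $n$ particles into the complex domain costs a factor $A_0^n$, whatever $N$ is. Lemma 2 is algebraic. It converts this bound into (3) by Newton's identities and polynomial division. The proofs are in Appendices A.1–A.3.

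### 2.3. Score matching on a single configuration

The field in Theorem 1(b) depends on the configuration. The next theorem shows that its values at the particles can be learned from that configuration alone. The loss is the implicit score-matching loss of Hyvärinen (2005), as used in MSBTM:
$$
J_x(s)=\frac1N\sum_{i=1}^N\big(|s(x_i)|^2+2\nabla\cdot s(x_i)\big).
$$

**Theorem 2.** *Assume (A.1) and (A.2). Fix $\alpha\in(0,1)$, an integer $k\ge2(d+3)/\alpha$, and a radius $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on $k$ and the data in (A.1). Let $t\in[1,\infty]$ and $X\sim P_t$. Let $\hat s$, a measurable function of $X$, lie in $\{\|s\|_{H^k}\le\Lambda\}$ and minimize $J_X$ over this ball to within $1/N$. Let $\hat\rho$ be the probability density proportional to $\exp(\Delta^{-1}\nabla\cdot\hat s)$. Then*
$$
\mathbb E\sum_{i=1}^N\big|\nabla_i\log P_t(X)-\hat s(X_i)\big|^2\le CN^\alpha,\qquad
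\mathbb E\Big|\log P_t(X)-\sum_{i=1}^N\log\hat\rho(X_i)\Big|\le CN^\alpha .
$$

**Remark.** The MSBTM velocities $B_i-D\hat s(X_i)$ therefore approximate the $Nd$-dimensional probability flow velocities $V_i=B_i-D\nabla_i\log P_t$ at all times $t\ge1$. Both are bounded. Substituting the former for the latter thus gives the entropy production per particle, $(ND)^{-1}\mathbb E\sum_i|V_i|^2$, with error $O(N^{-(1-\alpha)/2})$. The theorem concerns samples of the true law $P_t$. It does not assert convergence of the sequential MSBTM iteration.

The proof is in Appendices A.4 and A.5.

### 2.4. Moment-lumped algorithm

Inequality (3) suggests merging configurations that have the same low moments.

> **Algorithm 1. Moment-lumped chain.**
>
> **Input:** a cube side $h$, a lattice spacing $\eta$ with $h/\eta$ an integer, and a degree $\ell$.
>
> 1. Call two configurations on the lattice $\eta\mathbb Z^d/\mathbb Z^d$ equivalent if their local moments of degree less than $\ell$ agree. Build a set $\mathcal R$ containing one representative of each class. To do so, add one particle at a time and keep one configuration for each moment vector reached. For $x\in\Omega^N$, let $[x]\in\mathcal R$ represent a nearest lattice configuration.
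> 2. Form the two matrices
> $$(\hat L^\pm g)(y)=\sum_{i=1}^N\sum_e\Big(\frac D{\eta^2}\pm\frac{e\cdot B_i(y)}{2\eta}\Big)\big(g([y+\eta e^{(i)}])-g(y)\big),\qquad y\in\mathcal R.$$
> Here $e$ runs over the $2d$ signed coordinate vectors, and $e^{(i)}$ moves only particle $i$.
>
> **Output:** the vector $\hat P_t=\exp\big(t(\hat L^--\nabla\cdot B)\big)P_0|_{\mathcal R}$ for finite times, or an invariant probability vector $\hat\pi$ of $\hat L^+$ for the steady state.

Cost is counted in real arithmetic operations and in evaluations of $P_0$, of $f$ and $K$, and of the first derivatives of $f$ and $K$.

**Theorem 3.** *Assume (A.1) and (A.2), and fix $A\ge1$. In each case below, the parameters $h,\eta,\ell$ can be chosen so that the conclusion holds.*

*(a) If $P_0\in\mathcal G(A)$ and $t<\infty$, then*
$$
e^{-\varepsilon}\le\hat P_t([x])/P_t(x)\le e^{\varepsilon}\qquad\text{for every }x\in\Omega^N,
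$$
*at cost $\exp\big(C\log^{d+2}(N(1+t)/\varepsilon)\big)$.*

*(b) Draw a configuration from $\hat\pi$, relabel it uniformly at random, and run (1) for one unit of time. The density $\nu$ of the result satisfies*
$$
e^{-\varepsilon}\le\nu(x)/P_\infty(x)\le e^{\varepsilon}\qquad\text{for every }x\in\Omega^N.
$$
*Also $e^{-\varepsilon}\le\hat\pi(F)/\int FP_\infty\le e^\varepsilon$ for every $F\in\mathcal G(A)$. The vector $\hat\pi$ is computed at cost $\exp\big(C\log^{(d+1)(d+2)}(N/\varepsilon)\big)$.*

**Remark.** No mixing time enters (b). In particular, the relative weights of metastable states are correct even when transitions between them are exponentially rare. The final unit of time can be simulated by the Euler scheme with step $\varepsilon^2/(CN)$. By Girsanov's theorem and Pinsker's inequality, this adds at most $\varepsilon$ in total variation. Part (b) gives samples and expectations, but not pointwise values of $P_\infty$.

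The proof is in Appendix A.6.

## 3. Examples

We give two analytical examples and report no numerical experiments.

### 3.1. Synchronized oscillators

Take $d=1$, $f=0$ and $K(z,y)=\kappa\sin2\pi(z-y)$. Then
$$
P_\infty\propto\exp\big(\kappa N|Z|^2/(4\pi D)\big),\qquad Z=N^{-1}\sum_je^{2\pi ix_j}.
$$
The first marginal is uniform, so $\mathbb E[\partial_1\log P_\infty\mid X_1]=0$. Every *deterministic* field $s$ therefore satisfies
$$
\mathbb E|\partial_1\log P_\infty(X)-s(X_1)|^2\ge\mathbb E|\partial_1\log P_\infty(X)|^2=\frac{2\pi\kappa}{D}\Big(\mathbb E|Z|^2-\frac1N\Big).
$$
Above the classical threshold $\kappa=4\pi D$, the right side stays bounded away from zero as $N\to\infty$. No fixed solution of (MFPE) then gives the score, so the dependence on the configuration in Theorems 1 and 2 is necessary.

### 3.2. Driven oscillators with non-reciprocal interaction

Take $f(z)=\omega-a\sin2\pi z$ and $K(z,y)=\kappa\sin(2\pi(z-y)+\phi)$. In general this system has no potential and carries a stationary current. All three theorems apply for every choice of $\omega,a,\kappa,\phi$ and $D>0$, without any knowledge of the phase diagram. In particular, $O(\log(N/\varepsilon))$ features determine its stationary log-density to accuracy $\varepsilon$.

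## 4. Conclusions

For analytic mean-field interactions on the torus with constant diffusion, exchangeability and parabolic smoothing suffice to give the $N$-particle density a one-body structure. This structure holds uniformly for $t\ge1$ and through phase transitions. It justifies $d$-dimensional score matching for the $N$-particle law and leads to a quasi-polynomial steady-state sampler.

Our constants deteriorate quickly with $d$ and $1/D$, so Theorem 3 is a complexity result rather than a practical method. Singular kernels, variable or degenerate diffusion, and unbounded domains are not covered.

## Appendix A. Proofs

We take $D=1$, since a general $D$ changes only the constants. Write $S_tG(x)=\mathbb E[G(X_t)\mid X_0=x]$. This function solves the backward equation $\partial_tu=\Delta u+B\cdot\nabla u$.

### A.1. Proof: Lemma 1

**Lemma 1 (Complex Harnack inequality).** *Let $u_t$ solve (NFPE) or the backward equation, with symmetric, nonnegative, nonzero initial data.*

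*(i) There is $A_0\ge2$, independent of the data, such that $u_t\in\mathcal G(A_0)$ for all $t\ge1$.*

*(ii) If $u_0\in\mathcal G(A)$, then $u_t\in\mathcal G(A')$ for all $t\ge0$, where $A'$ depends on $A$.*

*Proof.* Both equations have the form $\partial_tu=\Delta u+a\cdot\nabla u+cu$, with $(a,c)=(-B,-\nabla\cdot B)$ or $(B,0)$. For $t>0$ the solution is smooth, positive and symmetric. Put $w=\log u$ and
$$
\mathcal M=\Delta+(a+2\nabla w)\cdot\nabla,\qquad
\lambda(t)=-\min_{x,\,|e|=1}w_{ee}\ge0,\qquad
\gamma(t)=\max_{x,i}|\nabla_iw|,
$$
where a subscript $e$ denotes differentiation in the direction $e\in\mathbb R^{Nd}$. Along a coordinate circle, $w'$ has mean zero and $w''\ge-\lambda$. Hence $\gamma\le\sqrt d\,\lambda$.

*Step 1: a Hessian bound, following Hamilton (1993).* The $(i,j)$ blocks of $\nabla a$ and $\nabla^2c$ are $O(1_{i=j}+1/N)$. Those of $\sum_l(\nabla^2a_l)\cdot\nabla_lw$ are $O(\gamma(1_{i=j}+1/N))$. The operator norms of these matrices are therefore $O(1)$ and $O(\gamma)$, respectively.

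Differentiating $\partial_tw=\Delta w+|\nabla w|^2+a\cdot\nabla w+c$ twice gives
$$
(\partial_t-\mathcal M)w_{ee}=2|\nabla w_e|^2+2a_e\cdot\nabla w_e+a_{ee}\cdot\nabla w+c_{ee}\ge w_{ee}^2-C(1+\lambda).
$$
Evaluating at a minimizer yields $\lambda'\le-\lambda^2/2+C$ for almost every $t$. Thus $\lambda(t)\le C+2/t$ for all data, and $\lambda(t)\le\max(A,C)$ in case (ii).

*Step 2: a moving complex shift, as in Grujić and Kukavica (1998).* By restarting the equation, it suffices to prove (i) at $t=1$ and (ii) for $t\le1$. In case (i), work on $[\frac12,1]$ with $\theta(t)=2t-1$. In case (ii), work on $[0,1]$ with $\theta=1$. Step 1 bounds $\gamma$ on these intervals.

For $|\mathrm{Im}\,\zeta|_\infty<2r$, let $U$ solve
$$
\partial_tU=\Delta U+\big(a(x+\theta\zeta)+\theta'\zeta\big)\cdot\nabla U+c(x+\theta\zeta)U,
$$
with value $u(x+\theta\zeta)$ at the left endpoint of the interval. This solution is holomorphic in $\zeta$. For real $\zeta$ it equals $u_t(x+\theta\zeta)$, by uniqueness. Whenever $\theta(t)=1$, it therefore gives the holomorphic extension of $u_t$. By periodicity we may assume $|\mathrm{Re}\,\zeta|_\infty\le1$.

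Let $n=n(\zeta)$, $v=a(x+\theta\zeta)-a(x)+\theta'\zeta$ and $v_0=c(x+\theta\zeta)-c(x)$. The mean-field form of the coefficients gives
$$
|v_j|\le C(1_{\zeta_j\ne0}+n/N),\qquad\text{and}\qquad |v|^2+\sum_{j=1}^N|v_j|+|v_0|\le Cn.
$$
The ratio $g=U/u$ satisfies $(\partial_t-\mathcal M)g=v\cdot\nabla g+(v\cdot\nabla w+v_0)g$. Hence
$$
(\partial_t-\mathcal M)|g|^2\le-2|\nabla g|^2+2|v||g||\nabla g|+C(1+\gamma)n|g|^2\le Cn|g|^2 .
$$
Initially $g=1$ in case (i), and $|g|\le A^n$ in case (ii). The maximum principle proves (2). ∎

### A.2. Proof: Lemma 2

**Lemma 2 (From symmetry to moments).** *For each $A\ge1$ there are $h_0(A)>0$ and $C(A)$ with the following property. For every $u\in\mathcal G(A)$ and every translate $\mathcal Q$ of a grid with side $h\le h_0(A)$,*
$$
|\log u(x)-\log u(x')|\le C(A)\,d_{\mathcal Q}(x,x').
$$

*Proof.* Define $\tau\in(0,1)$ by $(1-\tau)^{-d}-1=1/(4A)$, and set $h_0=r\tau/2$.

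*Step 1: one cube.* Suppose that $x$ and $x'$ differ only in particles $1,\dots,n$, and that these lie in one cube $Q$ in both configurations. Freeze the other particles. Put $z_i=(x_i-c_Q)/r$, and define $z_i'$ likewise. Expand
$$
u=\sum_{\beta_1,\dots,\beta_n}u_{\beta_1\dots\beta_n}z_1^{\beta_1}\cdots z_n^{\beta_n}.
$$

Introduce commuting indeterminates $y_\beta$, $\beta\in\mathbb N_0^d$. Give series in these indeterminates the submultiplicative norm $\|\cdot\|$ equal to the sum of the absolute values of the coefficients. Since $u$ is symmetric, the formula
$$
\Phi(y_{\beta_1}\cdots y_{\beta_n})=u_{\beta_1\dots\beta_n}
$$
defines a linear functional on series homogeneous of degree $n$. Set
$$
T=y_0,\qquad\omega_i=\sum_{\beta\ne0}z_i^\beta y_\beta,\qquad\Pi=\prod_{i=1}^n(T+\omega_i),
$$
and define $\omega_i'$ and $\Pi'$ from $x'$. Then $u(x)=\Phi(\Pi)$, $u(x')=\Phi(\Pi')$ and $\|\omega_i\|\le1/(4A)$.

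Apply (2) and Cauchy's estimate to the first $j$ particles. For every $g$ homogeneous of degree $j$, this gives
$$
\Big|\Phi\Big(g\prod_{i>j}(T+\omega_i)\Big)\Big|\le\|g\|A^ju(x). \tag{5}
$$

Let $q_k=\sum_i\big((\omega_i')^k-\omega_i^k\big)$. Define $c_m$, homogeneous of degree $m$, by
$$
\sum_{m\ge0}c_m\xi^m=\exp\Big(\sum_{k\ge1}\frac{(-1)^{k-1}}kq_k\xi^k\Big).
$$
As formal series in $1/T$, we have $\Pi'=\Pi\sum_mc_mT^{-m}$. Taking the polynomial part in $T$, denoted $[\cdot]_+$, gives
$$
\Pi'=\Pi+\sum_{m=1}^nc_m[T^{-m}\Pi]_+ .
$$
Expand $\Pi$, and sort the terms with at least $m$ factors $T$ by the position $j$ of the $m$-th such factor. With $\sigma_k$ the elementary symmetric polynomials,
$$
[T^{-m}\Pi]_+=\sum_{j=m}^n\sigma_{j-m}(\omega_1,\dots,\omega_{j-1})\prod_{i>j}(T+\omega_i).
$$
By (5),
$$
\big|\Phi(c_m[T^{-m}\Pi]_+)\big|\le\|c_m\|u(x)\sum_{j\ge m}\binom{j-1}{m-1}(4A)^{m-j}A^j\le\|c_m\|(2A)^mu(x).
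$$
Summing over $m$, we obtain
$$
u(x')\le u(x)\exp\Big(\sum_{k\ge1}(2A)^k\|q_k\|\Big). \tag{6}
$$

It remains to bound $\|q_k\|$. Put $E_\beta=(h/r)^{|\beta|}\big(m_{Q,\beta}(x')-m_{Q,\beta}(x)\big)$. Then
$$
q_k=\sum_{\beta_1,\dots,\beta_k\ne0}E_{\beta_1+\dots+\beta_k}\,y_{\beta_1}\cdots y_{\beta_k}.
$$
The number of ways to write $\beta$ as an ordered sum of $k$ nonzero multi-indices is at most
$$
\tau^{-|\beta|}\Big(\sum_{\beta'\ne0}\tau^{|\beta'|}\Big)^k=\tau^{-|\beta|}(4A)^{-k}.
$$
The exponent in (6) is thus at most $\sum_{\beta\ne0}\tau^{-|\beta|}|E_\beta|\le d_{\mathcal Q}(x,x')$. Exchanging $x$ and $x'$ proves the lemma in this case, with constant $1$.

*Step 2: general configurations.* Let $n_0=\sum_Q|m_{Q,0}(x)-m_{Q,0}(x')|$, so that $n_0\le d_{\mathcal Q}(x,x')$. Move $n_0/2$ particles of $x$ to obtain a configuration $x''$ with the same count as $x'$ in every cube. By (2), $u(x'')\le A^{n_0/2}u(x)$. Also $d_{\mathcal Q}(x,x'')\le Cn_0$. Relabel $x''$ and apply Step 1 to one cube after another. This gives $u(x')\le u(x'')\exp\big(Cd_{\mathcal Q}(x,x')\big)$, and the claim follows. ∎

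### A.3. Proof: Theorem 1

By Lemma 1, $P_t\in\mathcal G(A_0)$ for $t\ge1$. This includes $P_\infty$, which is symmetric by uniqueness and is its own evolution. Fix $h\le h_0(A_0)$.

*(a)* Inequality (3) is Lemma 2. Choose $\ell$ with $CN2^{-\ell}\le\varepsilon$, and define
$$
\Psi(m)=\inf_{x'}\Big\{\log P_t(x')+C\sum_{Q,\,|\beta|<\ell}2^{-|\beta|}\,|m_{Q,\beta}-m_{Q,\beta}(x')|\Big\}.
$$
This function is Lipschitz. By (3), $\log P_t(x)-\varepsilon\le\Psi(m(x))\le\log P_t(x)$.

*(b)* Fix a smooth partition of unity $\chi_1,\dots,\chi_J$ on $\Omega$. Choose it so that $\chi_a$ is supported in the interior of a cube $Q_a$ of side $h$, which belongs to a translated grid $\mathcal Q_a$. Put $p_{a,\beta}(z)=((z-c_{Q_a})/h)^\beta$.

Move the particles interior to $Q_a$ with arbitrary velocities $\xi_i$, and differentiate the bound in Lemma 2. This gives
$$
\Big|\sum_i\xi_i\cdot\nabla_i\log P_t(x)\Big|\le C\sum_\beta2^{-|\beta|}\Big|\sum_i\xi_i\cdot\nabla p_{a,\beta}(x_i)\Big| .
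$$
By the Hahn-Banach theorem in weighted $\ell^1$, there are numbers $|v_\beta|\le C2^{-|\beta|}$ such that $\varphi_a=\sum_\beta v_\beta p_{a,\beta}$ satisfies $\nabla\varphi_a(x_i)=\nabla_i\log P_t(x)$ for all these particles. The derivatives of $\varphi_a$ of each order are uniformly bounded on $Q_a$. Take $s_{t,x}=\sum_a\chi_a\nabla\varphi_a$.

*(c)* For a signed measure $\sigma$, let $\|\sigma\|_{(a)}$ be the weighted sum of the absolute values of its local moments on $\mathcal Q_a$, with the weights of $d_{\mathcal Q_a}$. Put $\sigma=N(\mu_{x'}-\mu_x)$ and
$$
\sigma_a=N\mu_x+(\chi_1+\dots+\chi_a)\sigma,\qquad 0\le a\le J.
$$
Since $\|\chi_ap_{a,\beta}\|_{C^k}\le C(1+|\beta|)^k$, we have $\|\sigma_a-\sigma_{a-1}\|_{(a)}\le C\|\sigma\|_{-k}$.

Each $\sigma_a$ assigns weights in $[0,1]$ to the $2N$ points $x_i,x_i'$. We round these weights by the linear-algebra method of Beck and Fiala (1981). List the moment functions of all $J$ grids as $g_1,g_2,\dots$, in order of degree, and note that $|g_j|\le1$. While $n\ge1$ weights are fractional, move them in a nonzero direction that preserves the integrals of $g_1,\dots,g_{n-1}$, until one weight reaches $0$ or $1$.

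The integral of $g_j$ can change only once at most $j$ weights remain fractional. Its total change is therefore at most $j$. Since $\sum_jj\,2^{-\deg g_j}\le C$, the rounding error is $O(1)$ in every norm $\|\cdot\|_{(b)}$.

The rounded measure has mass $N+O(1+\|\sigma\|_{-k})$. Add or delete that many points to obtain an $N$-point configuration $x^a$. We may take $x^0=x$ and $x^J=x'$. Then
$$
d_{\mathcal Q_a}(x^{a-1},x^a)\le C(1+\|\sigma\|_{-k}),
$$
and $J$ applications of Lemma 2 prove (4). Finally, take
$$
U_{N,t}(\mu)=\inf_{x'}\big\{-N^{-1}\log P_t(x')+C_k\|\mu-\mu_{x'}\|_{-k}\big\}.\qquad∎
$$

**Blocks.** We record a consequence for later use. Choose $\ell_0=\lceil\log_2N\rceil$, and partition $\Omega^N$ according to the integer parts of the local moments of degree less than $\ell_0$. This gives
$$
M_0\le\exp(C\log^{d+1}N)
$$
symmetric Borel blocks, each of bounded $d_{\mathcal Q}$-diameter. By Lemmas 1 and 2, there is $C_1\ge1$ such that for all bounded symmetric $G\ge0$,
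$$
S_1G(y)\le C_1S_1G(y')\qquad\text{whenever }y,y'\text{ lie in the same block.} \tag{7}
$$

### A.4. Proof: Lemma 3

For $y\in\Omega^N$, let $P^y_s$ be the law at time $s$ of (1) started from a uniformly random relabeling of $y$. Let $\rho_s=\rho^y_s$ solve (MFPE) from $\mu_y$. The drift $b(\cdot,\rho_s)$ is bounded in every $C^k$, uniformly in $y$ and $s$. By standard parabolic estimates, its transition densities from time $0$ to time $s\in[\frac12,1]$ are uniformly bounded below and bounded in every $C^k$. The same then holds for $\rho_s$.

**Lemma 3 (Chaos from an arbitrary configuration).** *Uniformly in $y$,*
$$
D_{\rm KL}(P^y_1\|\rho_1^{\otimes N})+\int\Big|\nabla\log\frac{P_1^y}{\rho_1^{\otimes N}}\Big|^2P_1^y+N\int\|\mu_x-\rho_1\|_{H^{-d-2}}^2\,P_1^y(dx)\le C.
$$

*Proof.* We use the synchronous coupling of Sznitman (1991). Start $X$ at $y$, and let
$$
d\bar X_i=b(\bar X_i,\rho_s)\,ds+\sqrt2\,dW_i,\qquad\bar X_i(0)=y_i.
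$$
These processes are independent, and their laws $p_{i,s}$ have average $\rho_s$. Hence $\mathbb E\|\mu_{\bar X_s}-\rho_s\|_{H^{-d-2}}^2\le C/N$. Gronwall's inequality gives $\sum_i\mathbb E|X_i-\bar X_i|^2\le C$ on $[0,1]$. Since $z\mapsto\delta_z$ is Lipschitz into $H^{-d-2}$,
$$
\mathbb E\|\mu_{X_s}-\rho_s\|_{H^{-d-2}}^2\le C/N,\qquad s\le1. \tag{8}
$$

Put $\mathcal E_i(x)=b(x_i,\mu_x)-b(x_i,\rho_s)$. By (8), $\mathbb E|\mathcal E|^2\le C$. Girsanov's theorem and the data processing inequality then give $D_{\rm KL}(P_s^y\|\bar P_s)\le C$, where $\bar P_s$ is the symmetrization of $\bigotimes_ip_{i,s}$.

Theorem 1.2(3) of Han and Niles-Weed (2024) gives the following bound. If $\chi^2(p_i\|p_j)\le\kappa$ for all $i,j$, then the symmetrized product $\bar P$ and the average $\bar p$ satisfy
$$
1+\chi^2(\bar P\|\bar p^{\otimes N})\le(1+\kappa)^{1+\kappa}.
$$
We apply it at $s=\frac12$, where $\kappa\le C$. Write $H(s)=D_{\rm KL}(P^y_s\|\rho_s^{\otimes N})$. The variational inequality for entropy yields
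$$
H(\tfrac12)\le2D_{\rm KL}(P^y_{1/2}\|\bar P_{1/2})+\log\big(1+\chi^2(\bar P_{1/2}\|\rho_{1/2}^{\otimes N})\big)\le C.
$$

On $[\frac12,1]$, put $G=\log(P^y_s/\rho_s^{\otimes N})$ and $I(s)=\mathbb E|\nabla G|^2$, with expectations under $P^y_s$. Then
$$
H'=-I+\mathbb E[\mathcal E\cdot\nabla G]\le-I/2+C.
$$
Thus $H(1)\le C$ and $\int_{1/2}^1I\,ds\le C$.

To bound $I(1)$, let $R=\nabla\cdot\mathcal E+\mathcal E\cdot\nabla\log\rho_s^{\otimes N}$. The function $G$ solves
$$
\partial_sG=\Delta G+|\nabla G|^2+(2\nabla\log\rho_s^{\otimes N}-B)\cdot\nabla G-R.
$$
Differentiating and integrating by parts, as in Grass, Guillin and Poquet (2025), gives
$$
I'=-2\mathbb E|\nabla^2G|^2+\mathbb E\big[\nabla G\cdot(4\nabla^2\log\rho_s^{\otimes N}-2\nabla B)\nabla G\big]-2\mathbb E[\nabla G\cdot\nabla R]\le CI+\mathbb E|\nabla R|^2.
$$

Let $\psi(z,z')=-\rho_s(z)^{-1}\nabla_z\cdot(\rho_s(z)K(z,z'))$. This smooth function has zero $\rho_s$-mean in $z$, which is the cancellation used by Jabin and Wang (2018). Consequently
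$$
R=N\iint\psi\,d(\mu_x-\rho_s)^{\otimes2}-\int(\nabla_{z'}\cdot K)(z,z)\,d\mu_x(z).
$$
It follows that $|\nabla_iR|\le C\|\mu_x-\rho_s\|_{H^{-d-2}}+C/N$. By (8), $I'\le CI+C$. Together with the bound on $\int I$, this proves $I(1)\le C$. ∎

### A.5. Proof: Theorem 2

Let $Y$ be the unordered configuration one time unit before $X$. For $t=\infty$, use the stationary process. By exchangeability, the conditional density of $X$ given $Y$ is $P^Y:=P_1^Y$.

Put $\rho=\rho_1^Y$, $s^\star=\nabla\log\rho$, $w=\hat s-s^\star$ and
$$
Z=\|\mu_X-\rho\|_{H^{-d-2}}+N^{-1/2}.
$$
Lemma 3 gives $\mathbb EZ^2\le C/N$. Choose $\Lambda_0$ to bound $\|s^\star\|_{H^k}$ for all $Y$.

*The fit.* Since $J_X(\hat s)\le J_X(s^\star)+1/N$,
$$
\int\big(|w|^2+2s^\star\cdot w+2\nabla\cdot w\big)\,d\mu_X\le1/N.
$$
The integral of the same function against $\rho$ equals $\int|w|^2\rho$. As $H^{d+2}$ is an algebra and $\|w\|_{H^k}\le2\Lambda$, we get
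$$
\|w\|_{L^2}^2\le C/N+CZ\|w\|_{H^{d+3}}.
$$
Interpolation gives $\|w\|_{H^{d+3}}\le C\|w\|_{L^2}^{1-\theta}$, where $\theta=(d+3)/k\le\alpha/2$. Hence $\|w\|_{L^2}\le CZ^{1/(1+\theta)}$. By Jensen's inequality,
$$
\mathbb E\|w\|_{H^{d+3}}^2\le CN^{-(1-\theta)/(1+\theta)}\le CN^{-1+\alpha}. \tag{9}
$$

*The score.* Since $P_t=\mathbb EP^Y$, we have $\nabla\log P_t(X)=\mathbb E[\nabla\log P^Y(X)\mid X]$. The field $\hat s$ is a function of $X$. Conditional Jensen, Lemma 3 and (9) therefore give
$$
\mathbb E\sum_i|\nabla_i\log P_t-\hat s(X_i)|^2\le\mathbb E\sum_i|\nabla_i\log P^Y-\hat s(X_i)|^2\le C+2N\,\mathbb E\|w\|_\infty^2\le CN^\alpha .
$$

*The density.* We use that $\int p\,(\log(p/q))_-\le1$ for probability densities $p$ and $q$.

Let $\varpi(y)$ be the probability that $Y$ lies in the block of $y$. By (7), $P_t\ge C_1^{-1}\varpi(y)P^y$. Since $\mathbb E\log(1/\varpi(Y))\le\log M_0$,
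$$
\mathbb E|\log P^Y(X)-\log P_t(X)|\le C+\log M_0 .
$$
Lemma 3 gives $\mathbb E|\log P^Y(X)-\sum_i\log\rho(X_i)|\le C$.

Finally, write $\hat\rho=\rho e^\varphi/\int e^\varphi\rho$, where $\varphi$ is $\Delta^{-1}\nabla\cdot w$ plus the constant that makes $\int\varphi\rho=0$. Hoeffding's lemma gives $0\le\log\int e^\varphi\rho\le\|\varphi\|_\infty^2/2$. Therefore
$$
\Big|\sum_i\log\frac{\hat\rho}\rho(X_i)\Big|\le CN\big(Z\|w\|_{H^{d+3}}+\|w\|_{H^{d+3}}^2\big).
$$
By (9), this has expectation at most $CN^\alpha$. Adding the three bounds completes the proof. ∎

### A.6. Proof: Theorem 3

Enlarge $A$ so that $A\ge A_0^2$. Then a product of two members of $\mathcal G(A_0)$ lies in $\mathcal G(A)$. Take $A'\ge A$ from Lemma 1(ii), and fix $h\le h_0(A')$.

*Step 1: consistency.* For $u\in\mathcal G(A')$, Cauchy's estimate shows that centered differences approximate $\Delta u\pm B\cdot\nabla u$ with error at most $CN\eta^2u$. By Lemma 2, replacing a lattice configuration by its representative changes $\log u$ by at most $CN2^{-\ell}$. The total jump rate is at most $CN\eta^{-2}$.

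Given $\delta\in(0,\frac12)$, choose $\eta$ to be a small multiple of $\delta/N$. Then choose $\ell=O(\log(N/\delta))$ large enough. The jump rates are positive, and for all $u\in\mathcal G(A')$,
$$
|\hat L^\pm u-(\Delta u\pm B\cdot\nabla u)|\le\delta u\ \text{ on }\mathcal R,\qquad|\log u([x])-\log u(x)|\le\delta\ \text{ on }\Omega^N.
$$
The matrices have nonnegative off-diagonal entries, so the comparison principle applies. With Lemma 1(ii), it gives on $\mathcal R$, for $P_0,u\in\mathcal G(A)$,
$$
e^{-\delta t}P_t\le\hat P_t\le e^{\delta t}P_t,\qquad e^{-\delta t}S_tu\le e^{t\hat L^+}u\le e^{\delta t}S_tu. \tag{10}
$$

*Step 2: cost, and proof of (a).* There are $O(\ell^d)$ moments. On the lattice, each takes at most $(2N+1)(2h/\eta)^\ell$ values, and this also holds with fewer than $N$ particles. The number of moment vectors at every stage is thus at most
$$
M=\exp\big(C\log^{d+2}(N/\delta)\big).
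$$
Building $\mathcal R$ and the matrices, and finding $\hat\pi$ by linear algebra, takes $M^{O(1)}$ operations.

The matrix defining $\hat P_t$ has norm at most $CN\eta^{-2}$. By (2), $P_0$ and $P_t$ lie between $(A')^{-N}$ and $(A')^N$. A Taylor series with $C(Nt\eta^{-2}+N+\log(1/\delta))$ terms therefore computes $\hat P_t$ to relative error $\delta$. Taking $\delta=\varepsilon/(C(1+t))$ proves (a).

*Step 3: approximate balance across every cut.* The steady state needs a further argument, because the error in (10) grows with $t$ and the mixing time may be exponential.

For symmetric $G$ we have $\nu(G)=\hat\pi(S_1G)$. Invariance of $\hat\pi$ and (10) give
$$
e^{-\delta}\nu(u)\le\hat\pi(u)\le e^\delta\nu(u),\qquad u\in\mathcal G(A). \tag{11}
$$
Taking $u=S_1G$ shows that $\nu(S_1G)\le e^\delta\nu(G)$ for all bounded symmetric $G\ge0$.

Let $(X_t)$ now solve (1) with $X_0\sim\nu$. Let $E$ be a symmetric Borel set such that $E$ and its complement have positive volume. Put $g_t=S_t1_E$. Apply (10) to both $g_1$ and $1-g_1$, and use that both semigroups preserve constants. This gives
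$$
|g_2-e^{\hat L^+}g_1|\le2\delta\min(g_2,1-g_2)\le4\delta\,g_2(1-g_2).
$$
Integrate against $\hat\pi$. Since $g_2(1-g_2)\in\mathcal G(A)$, (11) yields
$$
|\nu(S_11_E-1_E)|\le8\delta\,\nu\big(g_2(1-g_2)\big).
$$
Moreover,
$$
\nu\big(g_2(1-g_2)\big)\le\mathbb P\big(1_E(X_2)\ne1_E(X_0)\big)\le(1+e^\delta)\,\mathbb P\big(1_E(X_1)\ne1_E(X_0)\big).
$$
Null and co-null sets contribute nothing, because $\nu$ has a density. Integrating over level sets, we obtain for every bounded symmetric $\varphi$
$$
|\nu(S_1\varphi-\varphi)|\le24\delta\,\mathbb E|\varphi(X_1)-\varphi(X_0)|. \tag{12}
$$

*Step 4: from balance to the steady state.* This step is a block analogue of entrywise perturbation bounds for finite Markov chains (O'Cinneide, 1993).

Let $F\ge0$ be bounded and symmetric. Put $\pi(F)=\int FP_\infty$ and $\bar F=F-\pi(F)$. For fixed $N$, Doeblin's condition shows that $G=\sum_{n\ge0}S_n\bar F$ is bounded. It is symmetric and satisfies $G-S_1G=\bar F$. Set
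$$
V=\mathbb E|G(X_1)-G(X_0)|,\qquad W=24\delta V+\nu(|\bar F|).
$$

For any real $a$,
$$
(G(X_1)-a)_+-(G(X_0)-a)_+\ge1_{G(X_0)>a}\big(G(X_1)-G(X_0)\big)+1_{G(X_0)\le a}(G(X_1)-a)_+ .
$$
By (12), the left side has expectation at most $24\delta V$. The first term on the right has expectation at least $-\nu(|\bar F|)$. Hence
$$
\mathbb E\big[(G(X_1)-a)_+;\,G(X_0)\le a\big]\le W. \tag{13}
$$
The same bound holds with $-G$ in place of $G$.

For each block $\mathcal B$ of positive $\nu$-mass, let $a_{\mathcal B}$ be a median of $G$ under $\nu(\cdot\mid\mathcal B)$. At least half of the mass of $\mathcal B$ has $G\le a_{\mathcal B}$. By (7) and (13),
$$
\mathbb E\big[(G(X_1)-a_{\mathcal B})_+;\,X_0\in\mathcal B\big]\le2C_1W.
$$
The same bound holds for the negative part. In addition,
$$
|G-a_{\mathcal B}|\le|\bar F|+S_1|G-a_{\mathcal B}|.
$$
Summing over the blocks gives
$$
V\le\nu(|\bar F|)+8C_1M_0W\le9C_1M_0W.
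$$

If $432C_1M_0\delta\le1$, we can absorb the term containing $V$ and obtain $V\le18C_1M_0\,\nu(|\bar F|)$. Applying (12) to $G$ now yields
$$
|\nu(F)-\pi(F)|\le24\delta V\le432\,C_1M_0\,\delta\,\big(\nu(F)+\pi(F)\big).
$$

Choose $\delta=\varepsilon/(CM_0)$ with $C$ large. Since $F$ is arbitrary and both densities are continuous and symmetric, $|\log(\nu/P_\infty)|\le\varepsilon/2$ everywhere. The assertion about $\hat\pi(F)$ follows from (11). Finally, $\log(N/\delta)\le C\log^{d+1}(N/\varepsilon)$, so Step 2 gives the cost stated in (b). ∎
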